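# Optimal Traffic Light Cycles Are Commensurate for Almost All Transit Delays and Timing Penalties in Jackson-Type Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-time traffic light control in a connected network where each intersection chooses its own green times and offset, and hence its own cycle length. Arrivals are Poisson, discharge headways are exponential, turns are Markovian, queues have unlimited room, and transit delays are constant. The cost is the long-run average number of vehicles plus a weighted timing penalty, such as pedestrian delay. Assuming that demand is below capacity, we prove that the optimal cycle lengths have rational ratios for an open set of delays and weights of full Lebesgue measure. On this set the ratios are locally constant, and all plans with other ratios miss the optimal cost by at least a fixed positive amount. The network may contain two-way streets and loops. Examples with two intersections show that the ratios can have arbitrarily large denominators, and that the conclusion fails under weak coupling if the transit delay has a smooth density.

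## 1. INTRODUCTION

Networks of queues with on-off service are basic models for manufacturing, communication and transportation systems (see Cassandras and Lafortune (2008)). In a road network the on-off switch is a traffic light. Each GREEN interval releases a burst of vehicles, which reaches the next light after a transit delay. The waiting it suffers there depends on how the two lights are aligned.

The switching times are often tuned by gradient methods based on Infinitesimal Perturbation Analysis (IPA). Geng and Cassandras (2015) did so for several intersections with a prescribed cycle length. R. Chen and Cassandras (2017) added transit delays and let every GREEN time vary freely, so that neighboring intersections may have unrelated cycles. This raises a basic question. If nothing forces the lights to share a period, does the best plan give them one? Theories of signal coordination generally assume a shared period, while a continuous search over GREEN times takes no account of one.

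The contribution of this paper is to answer this question for networks of arbitrary size, with Poisson arrivals, exponential headways, Markovian turns and no blocking. The cost is the long-run average number of vehicles plus a weighted timing penalty. The results are as follows.

(i) Suppose that links with constant delays connect all intersections and that demand is below capacity. For an open, full-measure set of delays and penalty weights, every optimal plan is periodic and its cycle ratios are locally constant (Theorem 1).

(ii) For these parameters there is a positive cost gap between the optimum and all plans with other ratios. Approaching the optimal GREEN times is therefore not enough to approach the optimal cost.

(iii) The optimal ratios can have arbitrarily large denominators, even with two intersections (Proposition 1).

(iv) The form of the delay matters. For two weakly coupled intersections and a smooth transit time density, the optimal ratio is irrational for most weights in any given compact set (Theorem 2).

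The proof compares two small quantities. Replacing a typical irrational ratio by a good approximation $p/q$ costs only $o(q^{-4})$ on average over the offsets. If the original plan were optimal, the derivative of the cost with respect to a transit delay would then vary with the offset by only $o(q^{-2})$. We show that vehicles which just miss a service opportunity make it vary by order $q^{-2}$. Differentiating in a single delay isolates one link, so that other links cannot cancel its effect.

Section 2 describes the network and bounds the effect of one extra event. Section 3 formulates the Traffic Light Control (TLC) problem and states the main theorem. Section 4 carries out the perturbation analysis, which Section 5 uses to prove the theorem. Section 6 contains the examples.

## 2. NETWORK MODEL WITH TRANSIT DELAYS

Consider $n\ge2$ intersections. Intersection $i$ runs through $m_i\ge2$ phases in a fixed order, and we set $m=\sum_i m_i$. Phase $k$ has a controllable GREEN time $\theta_{ik}>0$, followed by a fixed all-RED time $\ell_{ik}>0$. The lost time, cycle length and frequency are
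$$L_i=\sum_k\ell_{ik},\qquad C_i=L_i+\sum_k\theta_{ik},\qquad \omega_i=1/C_i .$$
Let $\mathbb T=\mathbb R/\mathbb Z$. The clock of intersection $i$ reads $\phi_i+\omega_it\in\mathbb T$ at time $t$, and reads $0$ when phase 1 starts. A *plan* is a pair $(\theta,\phi)$, where $\phi\in\mathbb T^n$ is the vector of offsets.

There are finitely many queues. Each queue $a$ belongs to one phase $k$ of one intersection $i$, and each phase has at least one queue. Queue $a$ faces GREEN when $G_a(\phi_i+\omega_it)=1$. Here $G_a$ is the indicator of an arc of length $g_a=\theta_{ik}/C_i$, whose endpoints are smooth in $\theta$.

Vehicles enter queue $a$ from outside as a Poisson process of rate $\alpha_a\ge0$. The queue has unlimited room. While GREEN and nonempty, it discharges vehicles at exponential rate $h_a$. A departing vehicle takes one of finitely many *links* $e$ out of $a$, with probability $r_e>0$, or else exits. Each link leads to a queue at another intersection.

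Transit times are independent, with a law that depends on the link and has compact support in $(0,\infty)$. A link is *sharp* if its transit time is a constant $\tau_e$, and $\tau$ denotes the vector of these constants. Parallel links are allowed. Thus a road contains a sharp link as soon as a positive fraction of its vehicles has one fixed transit time.

Let $R_{ab}$ be the total probability of going from queue $a$ to queue $b$. We assume throughout:

**(A1)** $R$ has spectral radius less than one, and the solution of $\lambda=\alpha+R^\top\lambda$ has positive entries.

**(A2)** The stability region $\Theta=\{\theta: h_ag_a>\lambda_a\text{ for all }a\}$ is nonempty.

Only plans with $\theta\in\Theta$ are considered. We write $x_a(t)$ for the content of queue $a$, and $X(t)$ for the total number of vehicles, including those in transit.

The letters $K,c$ denote positive constants that may change from line to line. Unless a parameter point has been fixed, they are uniform for $(\theta,\tau)$ in compact sets. They never depend on offsets or starting times. Similarly, $\beta(y)$ denotes a function of the form $Ke^{-c\sqrt y}$.

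**Events.** The network is driven by a Poisson process $N$. It has *arrival points* at $a$, of intensity $\alpha_a$, and *service points* at $a$, of intensity $h_aG_a$. Each service point carries an independent *mark*, which is either an exit or a link and a transit time. If $x_a>0$, the point moves one vehicle as its mark prescribes. Otherwise the point is *idle*.

We use three standard couplings (cf. Baccelli and Foss (1994)).

**(C1)** If two copies of the network use the same points and one starts with extra vehicles, it contains the other at all later times. A single extra vehicle remains a single extra vehicle until it exits. It is moved precisely by the service points at its queue that are idle in the smaller copy.

**(C2)** The law of the network is unchanged if marks are drawn in advance for the successive departures from each queue. In this construction, adding service points can only increase cumulative departures, and so can only decrease $X(t)$. Indeed, the departures from one queue are monotone in its cumulative arrivals and its service points. The network statement follows by induction over time steps shorter than every transit time.

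**(C3)** The law is also unchanged if each vehicle draws its whole route on entry.

Let the network be empty at time $-T$.

**Lemma 1.** $E\,e^{cX(t)}\le K$ for all $t\ge-T$.

**Proof:** Choose $\eta>0$ so that $\bar h=\lambda+\eta(I-R^\top)^{-1}\mathbf 1$ satisfies $\bar h_a<h_ag_a$ for all $a$. Thin the service points at $a$ to average rate $\bar h_a$. By (C2), it suffices to bound the thinned network.

Attach marks to points again. The input to queue $b$ is contained in the stream it would receive if no upstream service point were idle. This stream is Poisson, is independent of the service points at $b$, and has average rate
$$\alpha_b+(R^\top\bar h)_b=\bar h_b-\eta .$$
For both processes, the mean count in an interval differs by at most $K$ from the average rate times the length.

Now $x_b(t)$ is at most the supremum, over $s\le t$, of the input minus the number of service points in $(s,t]$. The exponential martingale inequality gives $\Pr(x_b(t)>y)\le Ke^{-cy}$. The number in transit is dominated by a Poisson variable of bounded mean. Hölder's inequality finishes the proof. ∎

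By (C1), the state at time $t$ increases with $T$. By Lemma 1, it is almost surely constant for large $T$. As in Loynes (1962), this defines the network with $T=\infty$.

We will insert deterministic points into $N$, whatever the color of the light. Ties involving such points may be resolved in any prescribed order. For a functional $U$, write $\Delta_zU(N)=U(N+z)-U(N)$.

**Lemma 2.** Fix $k$. Insert at most $k$ deterministic points into $N$, and let $z$ be one more point, at time $u$. Then $\Delta_zX(t)=0$ for $t<u$, while for $t\ge u$
$$|\Delta_zX(t)|\le1,\qquad E|\Delta_zX(t)|\le\beta(t-u).$$

**Proof:** Just after time $u$, the states with and without $z$ are each obtained from a common base state by adding at most one vehicle. By (C1), $|\Delta_zX|\le1$. It remains to bound the lifetime of one extra vehicle in the base copy.

Replace each of the $k$ inserted points by the injection of a vehicle. The injection is at the queue for an arrival point, and on the marked link, if any, for a service point. The resulting copy contains the base copy. It holds at most $k$ more vehicles than the network driven by $N$ alone.

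Consider an interval of length $y$. The departures from $a$ in this larger copy are at most the visits to $a$ required by vehicles that are present at the start or enter during the interval. By (C3), exogenous arrivals contribute a compound Poisson number of visits, with mean $\lambda_ay$ and summands with geometric tails. By Lemma 1, the other vehicles contribute a number with a bounded exponential moment. The number of service points at $a$ is Poisson with mean at least $h_ag_ay-K$. Since $h_ag_a>\lambda_a$, the interval contains an idle point at every queue, except with probability $Ke^{-cy}$. Such points are idle in the base copy too.

For large $t-u$, cut $[u,t]$ into about $\sqrt{t-u}$ equal blocks. Outside an event of probability $\beta(t-u)$, every block has an idle point at every queue. The extra vehicle then moves at least once in any two consecutive blocks, as long as it survives. All but at most $k$ of its moves use fresh marks, so their number has a geometric tail by (A1). ∎

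## 3. MULTI-INTERSECTION TRAFFIC LIGHT CONTROL WITH FREE CYCLE LENGTHS

Signal coordination has been studied under a common cycle since Little (1966) and Robertson (1969). The same assumption underlies recent offset optimization, such as Ouyang et al. (2020). Muralidharan et al. (2015) prove convergence to a periodic orbit in fluid networks with delays, and treat unequal cycles through a common multiple. Bavarez and Newell (1967) found settings on a one-way street where running some lights at a half or a third of the cycle is better than a common cycle. IPA controllers now cover turns, delays and blocking (Y. Chen and Cassandras (2024)). To our knowledge, no earlier work derives a shared period from optimality among all real cycle lengths.

Rational optima are known in other settings. Gaujal and Hyon (2001) obtain periodic optimal routing to two deterministic queues, and Gaujal et al. (2006) observe fractal behavior for exponential ones. In ergodic optimization, Hunt and Ott (1996) conjectured that optimal orbits of chaotic maps are typically periodic. See Contreras (2016) and Hao et al. (2026) for results on this question. Theorem 1 has a similar form. Its mechanism is different, since the clocks here perform a rotation whose frequencies are themselves being optimized.

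**Cost Function.** Start the network empty at time $0$, and set
$$J(\theta,\phi)=\lim_{T\to\infty}\frac1T\int_0^TE\,X(t)\,dt+\kappa\cdot P(\theta),\qquad\kappa\in(0,\infty)^m. \tag{1}$$
Section 4 shows that the limit exists. The long-run mean number in transit does not depend on the plan. Up to a constant, the first term is therefore the average queue cost with unit weights. The second term is a timing penalty, about which we assume:

**(A3)** $P:(0,\infty)^m\to[0,\infty)^m$ is smooth and injective, its Jacobian $P'$ is invertible, and $|P(\theta)|\to\infty$ as $|\theta|\to\infty$.

One example is $P(\theta)=\theta$. Another is pedestrian delay. If pedestrians arrive at rate $\kappa_{ik}$ and cross at once during phase $k$ of intersection $i$, the mean number waiting is $\kappa_{ik}P_{ik}$, where
$$P_{ik}(\theta)=\frac{(C_i-\theta_{ik})^2}{2C_i}. \tag{2}$$
In this case
$$\sum_k\sqrt{2P_{ik}}=\frac{(m_i-1)C_i+L_i}{\sqrt{C_i}},$$
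which is unbounded and has positive derivative for $C_i>L_i$. Hence $C_i$, and then $\theta_{ik}$, can be recovered smoothly from $P$, and (A3) holds.

**Optimization.** Let $J^*=J^*(\tau,\kappa)$ be the infimum of (1) over $\Theta\times\mathbb T^n$. All network data other than $(\tau,\kappa)$ are fixed. The main theorem needs one more assumption:

**(A4)** The sharp links, with their directions ignored, connect all intersections.

**Theorem 1.** Under (A1)–(A4), an optimal plan exists for all positive $(\tau,\kappa)$. There is an open set $\mathcal O$ of positive $(\tau,\kappa)$, whose complement has Lebesgue measure zero, with the following property. For each point of $\mathcal O$ there are a neighborhood, a number $\varepsilon>0$ and positive integers $N_1,\dots,N_n$ such that, throughout the neighborhood,
$$J(\theta,\phi)\le J^*+\varepsilon\quad\Longrightarrow\quad N_1C_1=N_2C_2=\dots=N_nC_n . \tag{3}$$

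For parameters in $\mathcal O$, the long-run cost is thus discontinuous at the optimum. Any change in a single GREEN time raises it by more than $\varepsilon$. If a tuning procedure returns a random plan in which some ratio $C_i/C_j$ has a law without atoms, then that plan almost surely costs more than $J^*+\varepsilon$.

Once rational ratios are fixed, however, Lemma 3 below shows that $J$ has a locally Lipschitz gradient in the remaining variables. This suggests combining a discrete search over ratios with a gradient method for everything else.

## 4. PERTURBATION ANALYSIS

We recall two identities for a Poisson process with finite intensity measure $\mu$ (Last and Penrose (2018), Chapters 4 and 19; see also Molchanov and Zuyev (2000)). The Mecke formula states that, for nonnegative or integrable $f$,
$$E\sum f(z_1,\dots,z_k,N)=\int Ef(z_1,\dots,z_k,N+z_1+\dots+z_k)\prod_l\mu(dz_l), \tag{4}$$
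where the sum runs over $k$-tuples of distinct points of $N$. If $\mu'$ is another finite intensity measure and $U$ grows at most linearly in the number of points, then
$$E_{\mu'}U=\sum_{k\ge0}\frac1{k!}\int E_\mu[\Delta_{z_1}\cdots\Delta_{z_k}U]\prod_l(\mu'-\mu)(dz_l). \tag{5}$$
Obtaining derivatives from inserted events is the idea behind the virtual customers of Baccelli and Brémaud (1993). Weighing exchanges of event order goes back to Gong and Ho (1987).

We apply these identities to two functionals. The first is $X(0)$. For the second, fix a sharp link $e$ from queue $a$ at intersection $i$ to queue $b$ at intersection $j$. Insert a service point at $a$ at time $-\tau_e$, with mark $e$. Insert also a service point at $b$ at time $0$, with an independent mark. A vehicle released by the first point reaches $b$ exactly at time $0$. Call it *early* if it is placed just before the second point, and *late* if just after. Put
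$$U_s=X^{\rm late}(s)-X^{\rm early}(s),\qquad s\ge0 .$$
For the network with $T=\infty$, define
$$F(\theta,\phi)=E\,X(0),\qquad W(\theta,\phi)=\int_0^\infty E\,U_s\,ds. \tag{6}$$
Thus $W$ is the total waiting caused by just missing a service opportunity.

### 4.1 Switching Time Perturbations

Write $D_uf(y)=f(y+u)-f(y)$. We may use any smooth coordinates on $\Theta$.

**Lemma 3.** $F$ and $W$ are locally Lipschitz in $(\theta,\phi,\tau)$. Let $\nu$ be a probability measure on $\mathbb T^n$ under which each $\phi_i$ is uniform. For small $\delta$ and increments $u,v$ of $(\theta,\phi)$ of size at most $\delta$,
$$\int\big(|D_uD_vF|+|D_uD_vW|\big)\,\nu(d\phi)\le K\delta^2, \tag{7}$$
where $K$ does not depend on $\nu$.

**Proof:** Take $T$ finite and larger than all transit times. Let $U$ be either $U_s$, or $X(0)$ with the convention $s=0$. All bounds below are uniform in the marks of inserted points, so we may fix these marks and average at the end.

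**(1)** *Decay.* For a bounded number of points $z_l$ at times $t_l$,
$$E|\Delta_{z_1}\cdots\Delta_{z_k}U|\le\beta\big(s+\max_l|t_l|\big). \tag{8}$$
This holds for $k\ge1$, and for $U_s$ also with $k=0$. It remains true after boundedly many other points are inserted.

To see this, note that the difference vanishes if some $t_l>s$. Note also that $U_s$ is a difference of two first differences with respect to a point at time $0$. Expand all differences except the earliest one, and apply Lemma 2 to that one.

**(2)** *Changing the plan.* Put $y=(\theta,\phi)$ and $f(y)=EU$. A change in $y$ alters $\mu$ only by moving the instants $t_\sigma$ at which a queue turns GREEN or RED. There are boundedly many such instants per unit time. Each has the form
$$t_\sigma=(\text{integer}+\text{endpoint of an arc}-\phi_{i'})/\omega_{i'}$$
for some intersection $i'$. Its first and second derivatives in $y$ are therefore $O(1+|t_\sigma|)$.

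By (5) and (8), $f$ is Lipschitz with constant $\beta(s)$. In the same way, for a point $z$ at time $t$, the function $E\Delta_zU$ is Lipschitz in $y$ with constant $\beta(s+|t|)$.

**(3)** *Moving an inserted point.* Let $z(t)$ be a service point at time $t$ with a fixed queue and mark, and put $Q(t)=E\Delta_{z(t)}U$. For fixed $N$, the value $U(N+z(t))$ is piecewise constant in $t$. It changes only when $t$ passes $-T$ or $s$, or when two events at one queue exchange order. One of these two events must be the service $z(t)$ or the arrival it may cause.

Exchanges with points of $N$ occur at values of $t$ that have bounded intensity. Each jump is a difference of two values of $\Delta_{z(t)}U$. By (4) and (8), $Q$ has local Lipschitz constant $\beta(s+|t|)$ outside a set $\mathcal T$. This set consists of $-T$, $s$, and the times at which $z(t)$ ties with one of the two points inserted to define $U_s$. It has bounded size and does not depend on $y$. The jump of $Q$ at $t^*\in\mathcal T$ is at most $\beta(s+|t^*|)$.

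**(4)** *Second differences.* By (5), increments of $f$ along segments are line integrals of
$$\Gamma(y)=\sum_\sigma\pm\,h_\sigma Q_\sigma(t_\sigma)\,\nabla t_\sigma .$$
Here $h_\sigma$ and $Q_\sigma$ belong to the queue that switches, the expression is averaged over marks, and the sign is positive at the end of a GREEN. An instant that rests at a jump of $Q_\sigma$ has zero velocity almost everywhere while it does so, and contributes nothing.

For $|y'-y|\le\delta$, steps (2) and (3) give
$$|\Gamma(y')-\Gamma(y)|\le\beta(s)\,\delta+\sum_{t^*\in\mathcal T}\beta(s+|t^*|)\,M(t^*),$$
where $M(t^*)$ counts the instants $t_\sigma(y)$ within $K\delta(1+|t^*|)$ of $t^*$. When each offset is uniform, $M(t^*)$ has mean at most $K\delta(1+|t^*|)$. The left side then has mean at most $\beta(s)\delta$. Since
$$D_uD_vf(y)=\int_0^1\big[\Gamma(y+u+\eta v)-\Gamma(y+\eta v)\big]\cdot v\,d\eta,$$
we obtain $\int|D_uD_vf|\,d\nu\le\beta(s)\delta^2$.

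**(5)** *Changing a delay.* For fixed points, $U$ is piecewise constant in a sharp delay, and changes only when two events exchange order. If both come from $N$, one is an arrival over that link and the other is a service point $z$ at the downstream queue. The jump is then a difference of two values of $\Delta_zU$. By (4) with $k=2$, these jumps contribute at most $\int\beta(s+|t|)\,dt\le\beta(s)$ per unit change of delay.

For $U_s$, there are also exchanges between a point of $N$ and an inserted point. These have bounded intensity, and each contributes at most $\beta(s)$ by (8) with $k=0$. So $f$ is Lipschitz in $\tau$ with constant $\beta(s)$.

Finally let $T\to\infty$, using monotone convergence for $X(0)$ and bounded convergence for $U_s$. For $W$, integrate the bounds over $s$. ∎

### 4.2 Cost Function Derivatives

The finite-$T$ versions of $F$ are uniformly Lipschitz, so they converge to $F$ uniformly in $\phi$. The orbit $\phi+\omega t$ is equidistributed in its closure, which is a coset of a subtorus of $\mathbb T^n$. The limit in (1) therefore exists and equals the Haar average of $F$ over this coset.

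Call a probability measure $\nu$ on $\mathbb T^n$ *invariant for* $\theta$ if it is preserved by all translations $t\,\omega(\theta)$. Each $\phi_i$ is uniform under such a measure. Define
$$J(\theta,\nu)=\int F(\theta,\phi)\,\nu(d\phi)+\kappa\cdot P(\theta).$$
An invariant measure is a mixture of Haar measures on orbit closures, so $J(\theta,\nu)$ is an average of costs of plans. In particular,
$$J(\theta,\nu)\ge J^*\quad\text{whenever $\nu$ is invariant for $\theta$.} \tag{9}$$

**Lemma 4.** $W>0$ everywhere. If $\nu$ is invariant for $\theta$, then
$$\frac{\partial J(\theta,\nu)}{\partial\tau_e}=\int Y\,d\nu,\qquad Y=h_ar_eh_b\,G_a(\phi_i-\omega_i\tau_e)\,G_b(\phi_j)\,W(\theta,\phi). \tag{10}$$
This derivative is locally Lipschitz in $\tau_e$, uniformly in $\nu$.

**Proof:** As $\tau_e$ increases, $X(0)$ jumps only when a service point at $b$, at some time $-s$, comes exactly $\tau_e$ after a service point at $a$ with mark $e$. At that value, the vehicle released by the latter point changes from early to late. Apply (4) to these pairs and let $T\to\infty$, using (8) for domination. It follows that increments of $F$ in $\tau_e$ are integrals of
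$$h_ar_eh_b\int_0^\infty G_a(\phi_i-\omega_is-\omega_i\tau_e)\,G_b(\phi_j-\omega_js)\,E_{\phi-\omega s}U_s\,ds,$$
where the subscript indicates the offsets. Integrate against $\nu$, and use invariance to remove the shift $\omega s$. The result is $\int Y\,d\nu$. This is Lipschitz in $\tau_e$, because $W$ is Lipschitz and $\phi_i$ is uniform. This proves (10).

The early and late copies differ only if $a$ is nonempty at time $-\tau_e$ and $b$ is empty just before time $0$. On that event, the early copy is the late copy after one extra service at $b$. Continue the two copies with coupling (C2), which does not change their means. Then $X^{\rm late}(s)\ge X^{\rm early}(s)$ for all $s$.

With positive probability, the released vehicle exists and is the only one in the network at time $0$. Indeed, by Lemma 1 the population at any earlier time is at most some constant with probability at least $1/2$. It can be cleared within a fixed time, after which one vehicle can be led to $a$, since $\lambda_a>0$.

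Given this, the following also has positive probability. The early vehicle exits without returning to $b$, and no exogenous arrival or service point at $b$ occurs until one time unit after that exit. On this event $\int(X^{\rm late}-X^{\rm early})\,ds\ge1$. Hence $W>0$. ∎

## 5. LOCKING OF THE OPTIMAL CYCLE LENGTHS

We first show that the optimization takes place in a compact set. We then discard two null sets of parameters and show that, for the remaining ones, an optimum cannot leave two linked clocks independent.

**Lemma 5.** Let $(\tau,\kappa)$ range over a compact set. All $\theta$ that admit an invariant $\nu$ with $J(\theta,\nu)\le J^*+1$ lie in one compact subset of $\Theta$. An optimal plan exists, and $J^*$ is continuous.

**Proof:** Any fixed plan bounds $J^*$ from above, so these $\theta$ are bounded by (A3). Their entries are bounded below, since $g_a>\lambda_a/h_a$ and $C_i>L_i$. It remains to keep $h_ag_a-\lambda_a$ away from zero.

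Suppose that $h_ag_a-\lambda_a\le y^{-1/2}$ with $y$ large. Using (C3), let $V$ be the number of visits to $a$ required by vehicles that enter during $[-y,0]$. Let $S$ count the service points at $a$ in that interval. Then $V$ is compound Poisson with mean $\lambda_ay$, and $S$ is an independent Poisson variable with mean at most $\lambda_ay+2\sqrt y$. The central limit theorem gives $E(V-S)^+\ge c\sqrt y$.

At least $(V-S)^+$ visits are outstanding at time $0$, and each vehicle present accounts for a bounded expected number of them. Thus $F\ge c\sqrt y$, which bounds $y$.

Invariance is preserved under joint limits of $\theta$ and, weakly, of $\nu$. Since $F$ is continuous, the minimum over pairs $(\theta,\nu)$ is attained and is continuous in $(\tau,\kappa)$. Decomposing a minimizing $\nu$ gives an optimal plan. ∎

### 5.1 Typical Delays

**Lemma 6.** Outside a Borel null set $Z$ of parameters $(\tau,\kappa)$, the following holds for every sharp link $e$. There is a number $\gamma$ such that
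$$\Big|\int Y\,d\nu-\gamma\Big|\le K\sqrt{J(\theta,\nu)-J^*} \tag{11}$$
for all $\theta$ in any given compact subset of $\Theta$ and all $\nu$ invariant for $\theta$.

**Proof:** By Lemmas 4 and 5, $J^*-K\tau_e^2$ is locally a minimum of concave functions of $\tau_e$, and so is concave. A concave function of one variable has a second-order expansion almost everywhere. By Fubini's theorem, outside a Borel null set there is a $\gamma$ such that changing $\tau_e$ by a small $\eta$ leaves the optimal cost at least $J^*+\gamma\eta-K\eta^2$.

The measure $\nu$ stays invariant when $\tau_e$ changes. So (9) and Lemma 4 give
$$J^*+\gamma\eta-K\eta^2\le J(\theta,\nu)+\eta\int Y\,d\nu+K\eta^2 .$$
Using both signs of $\eta$, we get
$$\Big|\int Y\,d\nu-\gamma\Big|\le\frac{J(\theta,\nu)-J^*}{\eta}+K\eta$$
for all small $\eta>0$. Optimizing over $\eta$ gives (11) when $J(\theta,\nu)-J^*$ is small. Otherwise (11) holds because $Y$ is bounded. ∎

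### 5.2 Typical Weights

Keep the link $e$ fixed. Call a subtorus $H\subset\mathbb T^n$ *free* if it projects onto the whole two-dimensional torus of $(\phi_i,\phi_j)$. Let $\mathfrak h\subset\mathbb R^n$ be its tangent space, and let $\sigma_\phi$ be Haar measure on $\phi+H$. Put
$$\Theta_H=\{\theta\in\Theta:\omega(\theta)\in\mathfrak h\},\qquad B(\theta)=\min_\phi\int F(\theta,\cdot)\,d\sigma_\phi\quad(\theta\in\Theta_H).$$
Each $\sigma_\phi$ is invariant for every $\theta\in\Theta_H$.

From now on we use coordinates $(\omega,g)$ on $\Theta$. The vector $g$ lists the GREEN fractions of all but one phase at each intersection, and includes $g_a$ and $g_b$. In these coordinates $\Theta_H$ is an open subset of a linear subspace, of dimension $d$, say.

Call $\theta$ *approximable* if there is a sequence of pairs of positive integers $(p,q)$, with $q\to\infty$, along which
$$q\,|q\omega_i-p\omega_j|\to0,\qquad(qg_a,\,pg_b)\to(\tfrac12,\tfrac12)\ \text{ in }\mathbb T^2. \tag{12}$$

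**Lemma 7.** Fix $\tau$ and a free subtorus $H$. For almost every $\kappa$, every minimizer of $B+\kappa\cdot P$ over $\Theta_H$ is approximable.

**Proof:** We first show that the set $\mathcal E\subset\Theta_H$ of points that are not approximable is null. Almost every real number has unbounded partial quotients (Khinchin (1964)). Since $H$ is free, this applies to $\omega_i/\omega_j$ for almost every $\omega\in\mathfrak h$. A subsequence of the convergents $p/q$ then satisfies the first condition in (12).

Along this sequence, the integers $p$ are distinct and so are the integers $q$. By Weyl's metric theorem, $(qg_a,pg_b)$ is equidistributed in $\mathbb T^2$ for almost every $(g_a,g_b)$ (see Kuipers and Niederreiter (1974)). A further subsequence satisfies the second condition. By Fubini's theorem, $\mathcal E$ is null.

We transfer this to the weights by the contact set argument used in the Alexandrov–Bakelman–Pucci estimate (see Caffarelli and Cabré (1995)). By (7), $B(x)-K|x|^2$ is locally concave in the coordinates $x$ of $\Theta_H$. Fix a small ball in $\Theta_H$ and a bound $M$. Let $\Lambda$ be the set of points in the ball that are minimizers for some $|\kappa|\le M$.

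At $x\in\Lambda$, the function $B$ is touched from below by a constant minus $\kappa\cdot P$. Together with concavity, this shows that $B$ is differentiable at $x$ and that
$$|B(x')-B(x)-\nabla B(x)\cdot(x'-x)|\le K|x'-x|^2$$
on a fixed larger ball. Compare these expansions at two points of $\Lambda$, on a ball whose radius is the distance between them. It follows that $\nabla B$ is Lipschitz on $\Lambda$.

If $x\in\Lambda$ is a minimizer for $\kappa$, the component of $P'(x)^\top\kappa$ along $\Theta_H$ equals $-\nabla B(x)$. Hence
$$\kappa=\big(P'(x)^\top\big)^{-1}\big(-\nabla B(x),\,v\big)\quad\text{for some }v\in\mathbb R^{m-d}.$$
The right side is locally Lipschitz in $(x,v)$. It therefore maps the null set $(\mathcal E\cap\Lambda)\times\mathbb R^{m-d}$ to a null set in $\mathbb R^m$. Take the union over countably many balls and bounds $M$. ∎

### 5.3 Exclusion of Unlocked Optima

**Lemma 8.** Let $(\tau,\kappa)\notin Z$, let $H$ be free, and let $\theta\in\Theta_H$ be approximable. Then $J(\theta,\sigma)>J^*$ for Haar measure $\sigma$ on any coset of $H$.

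**Proof:** Suppose that $J(\theta,\sigma)=J^*$. Choose $\xi,\zeta\in\mathfrak h$ with $(\xi_i,\xi_j)=(1,0)$ and $(\zeta_i,\zeta_j)=(0,1)$. Let $(p,q)$ run through the sequence in (12). Then $p$ and $q$ are of the same order.

**(1)** *Moving to a rational ratio.* Define $\theta'\in\Theta_H$ by keeping $g$ and setting
$$\omega'=\omega-\frac{q\omega_i-p\omega_j}{q}\,\xi .$$
Then $q\omega_i'=p\omega_j'$ and $|\omega'-\omega|=o(q^{-2})$. Let $\theta''\in\Theta_H$ be the reflected point, with frequencies $2\omega-\omega'$. By (7),
$$J(\theta',\sigma)+J(\theta'',\sigma)-2J^*\le K|\omega'-\omega|^2 .$$
Both costs on the left are at least $J^*$, by (9). Therefore
$$J(\theta',\sigma)-J^*=o(q^{-4}). \tag{13}$$
Below, $G_a,G_b,W$ and $Y$ are evaluated at $\theta'$.

**(2)** *The delay derivative is nearly independent of the offset.* The function $\psi(\phi)=q\phi_i-p\phi_j\in\mathbb T$ is uniform under $\sigma$ and constant along the direction $\omega'$. Fix $0<\rho\le1/4$. For an arc $S$ of length $\rho$, let $\sigma_S$ be $\sigma$ conditioned on $\psi\in S$.

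Both $\sigma_S$ and the measure conditioned on $\psi\notin S$ are invariant for $\theta'$, so both cost at least $J^*$. Their mixture with weights $\rho$ and $1-\rho$ is $\sigma$. By (13), $J(\theta',\sigma_S)-J^*=o(q^{-4})$ uniformly in $S$. Lemma 6 now gives
$$\int Y\,d\sigma_S=\gamma+o(q^{-2}),$$
again uniformly in $S$.

Put $\delta=\rho/(2p+2q)$, $u=\delta\xi$ and $v=\delta\zeta$. Translating $\sigma_S$ by $u$ or $v$ only translates the arc $S$. The four copies of $\gamma$ in a mixed difference cancel, so
$$\int D_uD_vY\,d\sigma_S=o(q^{-2}). \tag{14}$$

**(3)** *The switching instants contradict* (14). Write $A_1=G_a(\phi_i-\omega_i'\tau_e)$ and $A_2=G_b(\phi_j)$. Since $D_vA_1=D_uA_2=0$,
$$\begin{aligned}D_uD_v(A_1A_2W)={}&(D_uA_1)(D_vA_2)\,W(\cdot+u+v)\\&+(D_uA_1)A_2\,D_vW(\cdot+u)\\&+A_1(D_vA_2)\,D_uW(\cdot+v)\\&+A_1A_2\,D_uD_vW .\end{aligned} \tag{15}$$
Each offset is uniform under $\sigma_S$, so $|D_uA_1|$ and $|D_vA_2|$ have mean $2\delta$. By Lemma 3, the last three terms of (15) contribute at most $K_0\delta^2$ in absolute value. The constant $K_0$ does not depend on $\rho$, $S$ or $q$.

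The product $(D_uA_1)(D_vA_2)$ is supported on four squares of side $\delta$ in the $(\phi_i,\phi_j)$ torus. These lie at the corners of the rectangle where $A_1A_2=1$. The product equals $+1$ at the corner where both GREEN arcs start and at the corner where both end. It equals $-1$ at the other two.

Let $\psi_0$ be the value of $\psi$ at the first of these corners, and center $S$ at $\psi_0$. On each square, $\psi$ stays within $(p+q)\delta=\rho/2$ of its value at the corner. So the first square lies in $\{\psi\in S\}$. At the two negative corners, $\psi$ equals $\psi_0+qg_a$ and $\psi_0-pg_b$. By (12), both differ from $\psi_0+1/2$ by $o(1)$. For large $q$, the negative squares therefore miss $\{\psi\in S\}$.

The first square has $\sigma_S$-measure $\delta^2/\rho$. By Lemmas 3 and 4 and compactness of $\mathbb T^n$, there is $w_0>0$ such that $W\ge w_0$ for all $\theta'$ near $\theta$. Thus
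$$\int D_uD_vY\,d\sigma_S\ge h_ar_eh_b\Big(\frac{w_0}{\rho}-K_0\Big)\delta^2 .$$
Choose $\rho<w_0/(2K_0)$. The right side is then at least $cq^{-2}$, contradicting (14). ∎

**Proof of Theorem 1:** Existence is Lemma 5. Let $\mathcal O$ be the set of all points that have a neighborhood on which (3) holds for some $\varepsilon$ and $N_1,\dots,N_n$. This set is open.

Fix $\tau$. There are countably many subtori, and $J^*$ is concave in $\kappa$. So almost every $\kappa$ has two properties: $J^*(\tau,\cdot)$ is differentiable at $\kappa$, and the conclusion of Lemma 7 holds for every sharp link and every free subtorus. By Fubini's theorem, it suffices to show that such a point $(\tau,\kappa)$ belongs to $\mathcal O$ if it is not in $Z$.

Every optimal $\theta$ satisfies $P(\theta)=\nabla_\kappa J^*$. Since $P$ is injective, there is a unique optimal vector $\theta^*$.

Take any sequence of parameters tending to $(\tau,\kappa)$, and plans $(\theta^l,\phi^l)$ whose costs exceed the corresponding optima by $o(1)$. By Lemma 5 and continuity, $\theta^l\to\theta^*$. Fix a sharp link from intersection $i$ to intersection $j$. Define the *height* of a ratio to be $\max(p,q)$ if it equals $p/q$ in lowest terms, and infinity if it is irrational. We claim that the heights of $\omega_i^l/\omega_j^l$ are bounded for large $l$.

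If not, pass to a subsequence along which they tend to infinity. Let $H_l$ be the closure of $\{t\omega^l:t\in\mathbb R\}$ in $\mathbb T^n$. Along a further subsequence, $H_l$ converges in the Hausdorff metric to a set $H$, and Haar measure on $\phi^l+H_l$ converges weakly to a measure $\nu$. The limit $H$ is a closed connected subgroup, hence a subtorus, and $\nu$ is invariant under $H$.

This subtorus contains every $t\omega(\theta^*)$, so $\theta^*\in\Theta_H$. It is free, because the projections of $H_l$ become dense as the heights grow. By continuity, $J(\theta^*,\nu)=J^*$.

Now $\nu$ is a mixture of Haar measures on cosets of $H$. By (9), one of them, say $\sigma$, has $J(\theta^*,\sigma)=J^*$. By (9) again, $\theta^*$ minimizes $B+\kappa\cdot P$ over $\Theta_H$. It is then approximable by Lemma 7, which contradicts Lemma 8. The claim follows.

A convergent sequence of rationals of bounded height is eventually constant. Hence $C_i/C_j$ is rational at $\theta^*$ and takes that same value at $\theta^l$ for all large $l$. By (A4), this extends to every pair of intersections. Choose $N_1,\dots,N_n$ from the ratios at $\theta^*$. If (3) failed for every neighborhood and every $\varepsilon$, we could form a sequence contradicting this conclusion. So $(\tau,\kappa)\in\mathcal O$. ∎

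## 6. TWO-INTERSECTION EXAMPLES

Both examples use the layout of R. Chen and Cassandras (2017). There are two intersections, each with two phases and one queue per phase. A single link leads from a queue $a$ at intersection 1 to a queue $b$ at intersection 2.

**1. Constant Transit Delay.** Theorem 1 cannot be strengthened to give a common cycle, or any finite list of ratios.

**Proposition 1.** Let the link be sharp and let $P$ be the pedestrian penalty (2). Suppose that all four queues have the same load $\lambda/h=y\in(0,1/2)$ and that $L_1/L_2$ is irrational. For every $M$, there is a nonempty open set of parameters on which the optimal ratio $C_1/C_2$ is rational with height greater than $M$.

**Proof:** On the closure of $\Theta$ we have $C_i\ge L_i/(1-2y)$. Also
$$P_{i1}+P_{i2}\ge\frac{(C_i+L_i)^2}{4C_i},$$
with equality only if $\theta_{i1}=\theta_{i2}$. The right side increases with $C_i$. So $\mathbf1\cdot P$ has a unique minimizer $\theta^0$ on the closure of $\Theta$, and its cycle ratio is $L_1/L_2$.

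Since $\mathcal O$ is dense, we can choose $(\tau^l,\kappa^l)\in\mathcal O$ with $\tau^l\to1$ and $\kappa^l/l\to\mathbf1$. Let $\theta^l$ be optimal. For each fixed $\theta\in\Theta$,
$$\kappa^l\cdot P(\theta^l)\le\kappa^l\cdot P(\theta)+O(1).$$
Dividing by $l$ shows that $\theta^l\to\theta^0$. The optimal ratios are rational and converge to an irrational number, so their heights tend to infinity. Each persists on an open set, by Theorem 1. ∎

**2. Smoothly Distributed Transit Delay.** Assumption (A4) cannot simply be replaced by connectivity of the network.

**Theorem 2.** Let the link be taken with probability $r$, and let its transit time have a $C^\infty$ density with compact support in $(0,\infty)$. Suppose that all exogenous rates are positive, that (A2) holds at $r=0$, and that (A3) holds. Let $\mathcal K\subset(0,\infty)^4$ be compact. The set of $\kappa\in\mathcal K$ for which some optimal plan has rational $C_1/C_2$ has Lebesgue measure $O(\sqrt r)$ as $r\to0$.

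**Proof:** Lemmas 1, 2 and 5, and the assertions about $F$ in Lemma 3, do not use (A4). Their constants are uniform for small $r$. In particular, optimal GREEN times lie in a fixed compact set $\Theta_0$, at a positive distance from the stability boundary.

Let $\bar F(\theta)$ be the average of $F$ over $\mathbb T^2$. By (7), its gradient is Lipschitz near $\Theta_0$, uniformly in $r$. By (9), $\bar F+\kappa\cdot P\ge J^*$ everywhere.

Let $\omega_1/\omega_2=p/q$ in lowest terms, and let $j(s)$ be the cost when light 2 is advanced by time $s$. The function $j$ has period $C_2/p=O(1/q)$ and mean $\bar F+\kappa\cdot P$. No traffic returns to intersection 1. Hence advancing light 2 has the same effect on average queue contents as adding $s$ to every transit time. The two costs differ only by a term linear in $s$, which accounts for vehicles in transit.

Shifting the transit time density changes the intensity measure smoothly in total variation. Each of its first five derivatives in $s$ has mass $O(r)$ per unit time. By (5), the fifth derivative of $E\,X(0)$ is a finite sum of integrals of $E\Delta_{z_1}\cdots\Delta_{z_k}X(0)$, with $1\le k\le5$, against products of these derivatives. By (8), it is $O(r)$ uniformly in $T$.

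This bound survives the limit $T\to\infty$ and averaging over the orbit, in the sense of distributions. The Fourier series of $j$ then gives
$$|j(s)-\bar F(\theta)-\kappa\cdot P(\theta)|\le Krq^{-5}.$$

Suppose now that an optimal plan has ratio $p/q$. Its GREEN times minimize $\bar F+\kappa\cdot P$ to within $Krq^{-5}$. The gradient of this function is Lipschitz, so at $\theta$ it has size at most $K\delta_q$, where $\delta_q=\sqrt r\,q^{-5/2}$. Thus $\kappa$ lies within $K\delta_q$ of
$$-\big(P'(\theta)^\top\big)^{-1}\nabla\bar F(\theta),$$
which is a Lipschitz function of $\theta$.

The points of $\Theta_0$ with ratio $p/q$ lie in a hyperplane of $\mathbb R^4$, and can be covered by $K\delta_q^{-3}$ balls of radius $\delta_q$. The corresponding weights therefore have measure at most $K\delta_q$. There are $O(q)$ possible values of $p$ for each $q$, so the total measure is at most
$$K\sqrt r\sum_{q\ge1}q^{-3/2}=O(\sqrt r).\qquad∎$$

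## 7. CONCLUSIONS AND FUTURE WORK

We have shown that a shared period follows from optimality in Jackson-type signal networks connected by constant transit delays, for almost all delays and timing penalties. The optimal ratios persist under small changes in these parameters and are separated from all other ratios by a cost gap. They need not be simple, and a smooth transit time density can make the optimal ratio irrational.

The proof gives no numerical bound on the gap or the period. It does not cover the case $\kappa=0$, active bounds on the GREEN times, unequal queue weights, or blocking. It also relies on exponential headways, so the corresponding question for stochastic flow models remains open. Another open case is a transit time density with a jump, such as the continuous form of the dispersion model in Robertson (1969), which lies between Theorems 1 and 2.
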